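\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\def\mbb{\mathbb}
\def\mb{\mathbf}
\def\mc{\mathcal}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\adj}{adj}
\allowdisplaybreaks

\begin{document}
\title{Linear Time-Invariant Algorithms over Directed Graphs Cannot Be Tuned Locally}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over undirected graphs, a fixed linear iteration with locally chosen weights computes averages, or minimizes sums of smooth convex functions, on every connected network. Over \emph{directed} graphs, surplus consensus and its descendants contain a small parameter whose admissible range depends on the whole network. We prove that this is unavoidable. Consider any linear time-invariant algorithm, of any finite order, whose coefficients are chosen from neighborhoods of any fixed radius. Its worst-case asymptotic error in averaging binary data over strongly-connected digraphs is at least one, the error of always answering zero. For smooth convex optimization, every such algorithm already fails on directed cycles, where push-sum and weight-balancing offer no remedy. No assumption is made on the signs of the weights, the conserved quantities, or internal stability.
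\end{abstract}

\section{Introduction}\label{s1}
We study how much the agents of a network must know about it in order to minimize a sum of private convex functions. Our starting point is the Directed-Distributed Projected Subgradient (D-DPS) algorithm of Xi and Khan,~\cite{XK}. Its communication step is linear and time-invariant, and all of its weights are local, with one exception: a gain,~$\epsilon$, that must lie below a threshold determined by the size and the spectrum of the network. We ask whether a better design, with more auxiliary variables, other signs, or more local information, can dispense with such a parameter. We first review what is known.

\textbf{Undirected Graphs:} Here local information suffices. Metropolis weights,~\cite{XBL}, use only the degrees of adjacent agents, and they average on every connected graph. With the lazy version of these weights, EXTRA,~\cite{EXTRA}, minimizes sums of smooth convex functions with a constant step-size that does not depend on the network. NIDS,~\cite{NIDS}, was designed to have this property.

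\textbf{Directed Graphs:} One family of methods learns the imbalance of the graph, by push-sum,~\cite{KDG,NO}, or by weight-balancing,~\cite{MO}. These iterations are nonlinear, as is the switching rule of Ref.~\cite{CI2}. The constant step-size methods in this family,~\cite{DEXTRA,DIGing}, have step-size conditions that involve the network. A second family is linear. It includes surplus consensus,~\cite{CI}, D-DPS, a variant for delayed links,~\cite{MC}, and AB/Push-Pull,~\cite{AB,PP,LLY}. Cai and Ishii,~\cite{CI}, point out that their bound on~$\epsilon$ is non-local, and suggest computing it offline. Ref.~\cite{KCY} sharpens the bound for balanced graphs.

\textbf{Known Limitations:} Deterministic anonymous agents that broadcast without knowing their out-degrees cannot average,~\cite{HT}. Consensus among high-order integrators with fixed gains loses stability as certain networks grow,~\cite{TBS}. Smooth averaging rules with one scalar state need quadratic time,~\cite{OT}. These results withhold the out-degree, prescribe the dynamics, or restrict the memory to one number. To our knowledge, no earlier result excludes a locally tuned linear algorithm of higher order.

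The contribution of this paper is to exclude all of them. We allow any finite number of variables per agent, and coefficients that depend on a neighborhood of any fixed radius, both upstream and downstream. Theorem~\ref{t1} shows that no such algorithm achieves a non-trivial worst-case accuracy in averaging, even when all in- and out-degrees are at most two. Push-sum escapes this theorem by a division. Theorem~\ref{t2} shows that this escape is closed for optimization: every such algorithm fails on a directed cycle, where the push-sum weights are constant. Hence the network-independent step-sizes of EXTRA and NIDS have no directed counterpart in either family.

The proofs use several classical ideas: graph coverings,~\cite{Ang}, the Ramsey reduction for local algorithms,~\cite{NSt}, the minimization of weighted automata,~\cite{BR}, and the polynomial method,~\cite{NSz}.

\textbf{Notation:} Vectors are bold and matrices are uppercase. The all-ones vector is~$\mb{1}$, and~$\mb{e}_l$ is the~$l$th coordinate vector. Degrees do not count self-loops. The field of real rational functions of~$\lambda$ is~$\mbb{R}(\lambda)$. In discrete time we put~$\Omega=\{|\lambda|>1\}$ and~$\lambda_0=1$. In continuous time we put~$\Omega=\{\operatorname{Re}\lambda>0\}$ and~$\lambda_0=0$.

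\section{Problem Formulation and Algorithms}\label{s2}
Let~$n$ agents communicate over a fixed, strongly-connected digraph, and let~$\mc{N}_i^{\rm in}$ consist of agent~$i$ and its in-neighbors. The problem of Ref.~\cite{XK} is to minimize~$f=\sum_if_i$ over a closed convex set,~$\mc{X}$, where only agent~$i$ knows~$f_i$. Since our results are negative, it suffices to treat the special case
\begin{align}
\mbox{P1}:\quad\min_{x\in\mbb{R}}\ \sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac{\kappa_i}{2}(x-u_i)^2.\nonumber
\end{align}
The curvatures,~$\kappa_i\in\{0,1\}$, are not all zero, and we set~$u_i=0$ when~$\kappa_i=0$. The minimizer is~$x^*=\sum_iu_i/\sum_i\kappa_i$. When all~$\kappa_i=1$, P1 is average consensus. We call the data \emph{binary} if all~$u_i\in\{0,1\}$.

\subsection{Local Linear Algorithms}
Agent~$i$ keeps a state,~$\mb{z}_i^k\in\mbb{R}^d$, and an estimate,~$x_i^k$, given by
\begin{align}\label{alg}
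\mb{z}_i^0=\mb{b}_iu_i,\quad
\mb{z}_i^{k+1}=\sum_{j\in\mc{N}_i^{\rm in}}M_{ij}\mb{z}_j^k,\quad
x_i^k=\mb{c}_i^\top\mb{z}_i^k.
\end{align}
In continuous time, the derivative of~$\mb{z}_i$ replaces~$\mb{z}_i^{k+1}$. We call~$\mb{b}_i$,~$\mb{c}_i$, and the matrices~$M_{ij}$ the \emph{coefficients} of agent~$i$.

The agents carry identifiers, which are arbitrary distinct positive integers. The \emph{view} of radius~$r$ of agent~$i$ is the digraph, rooted at~$i$, induced on the agents within distance~$r$ of~$i$, together with their identifiers and curvatures. Distance here ignores the directions of the links.

\begin{assump}\label{a1}
There are integers~$d,r\geq1$, independent of the graph, such that the coefficients of each agent are a function of its view of radius~$r$.
\end{assump}
\begin{assump}\label{a2}
On graphs with in- and out-degrees at most two, the coefficients take finitely many values.
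\end{assump}
\noindent Assumption~\ref{a2} is automatic if the identifiers are ignored or only compared, since there are then finitely many views. Otherwise, it holds when the coefficients have a fixed word length. Under both assumptions, we call Eq.~\eqref{alg} a \emph{local linear algorithm}.

For example, the communication step of D-DPS is surplus consensus, whose matrix is
\begin{align}\label{M}
M=\begin{bmatrix}A&\epsilon I\\ I-A&B-\epsilon I\end{bmatrix},
\end{align}
with~$A$ row-stochastic and~$B$ column-stochastic. With degree-based weights and a fixed~$\epsilon$, it is a local linear algorithm with~$d=2$. More generally, the gradient and the proximal map of~$f_i$ in P1 are linear in~$(x,u_i)$, and~$u_i$ can be stored in the state. Eq.~\eqref{alg} therefore describes, on P1, any method that starts from zero and repeats a fixed linear combination of messages, gradients, and proximal steps with local coefficients.

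The transform of an estimate is~$\hat x_i(\lambda)=\sum_kx_i^k\lambda^{-k-1}$, or the Laplace transform in continuous time. It is rational. If the estimate is bounded, then~$\hat x_i$ has no pole in~$\Omega$, and the \emph{time average} of the estimate exists and equals
\begin{align}\label{avg}
\overline x_i=\lim_{\lambda\to\lambda_0}(\lambda-\lambda_0)\hat x_i(\lambda).
\end{align}
We say that the algorithm \emph{errs by}~$\eta$ on an instance if some estimate is unbounded or satisfies~$|\overline x_i-x^*|\geq\eta$. In either case,~$\limsup_k|x_i^k-x^*|\geq\eta$.

\subsection{Preliminaries}
We need three elementary lemmas. The first is the sensitivity argument of Ref.~\cite{NSz}. It rests on Markov's inequality,~\cite{BE}: a real polynomial of degree at most~$d$ that is bounded by one on~$[0,1]$ has derivative bounded by~$2d^2$ there.

\begin{lem}\label{l_cube}
If~$F:\{0,1\}^P\to\mbb{R}$ is given by a polynomial of degree at most~$d$, then
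\begin{align}
\sum_{l=1}^P|F(\mb{e}_l)-F(\mb{0})|\leq4d^2\max|F|.\nonumber
\end{align}
\end{lem}
\begin{proof}
The multilinear extension of~$F$ has degree at most~$d$ and is bounded by~$\max|F|$ on~$[0,1]^P$. For a set~$S$ of indices, the derivative of~$t\mapsto F(t\sum_{l\in S}\mb{e}_l)$ at zero is~$\sum_{l\in S}(F(\mb{e}_l)-F(\mb{0}))$. Apply Markov's inequality to the positive and the negative terms separately.
\end{proof}

The second is a Bernstein-type inequality for rational functions; see~\cite{BE} for sharp forms.

\begin{lem}\label{l_bern}
For every finite set~$Z\subset\mbb{C}$, there is a constant~$C$ with the following property. Let~$F$ be rational, with~$|F|\leq1$ on~$\Omega$, and with at most~$L\geq1$ poles counted with multiplicity, all in~$Z$. Then the~$m$th Taylor coefficient of~$F$ at~$\lambda_0$ has modulus at most~$e(CL)^m$.
\end{lem}
\begin{proof}
The function~$F$ has no pole in~$\overline\Omega$ or at infinity. For~$a\in Z\setminus\overline\Omega$, let~$\phi_a$ be a M\"obius function with a pole at~$a$ and modulus one on~$\partial\Omega$. Apply the maximum principle to~$F/\prod_a\phi_a$, where the product runs over the poles of~$F$ with multiplicity. This gives~$|F|\leq\prod_a|\phi_a|$ outside~$\Omega$. Choose~$C$ such that all~$|\phi_a(\lambda)|\leq1+C|\lambda-\lambda_0|$ for~$|\lambda-\lambda_0|\leq1/C$. Then~$|F|\leq e$ for~$|\lambda-\lambda_0|\leq1/(CL)$, and Cauchy's estimate applies.
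\end{proof}

The third says that a linear recurrence that stays bounded for a long time nearly repeats its values.

\begin{lem}\label{l_rec}
Fix a non-trivial homogeneous linear recurrence with constant coefficients, and let~$\eta>0$. There are positive integers~$t_1$ and~$H$ such that every interval of length~$H$ in~$[t_1,\infty)$ contains an integer~$t_2$ with
\begin{align}
|s(t_2)-s(t_1)|\leq\eta\max_{0\leq t\leq L}|s(t)|,\nonumber
\end{align}
for every solution~$s$ and every~$L\geq Ht_2$.
\end{lem}
\begin{proof}
Let the maximum be one, let~$L$ be large, and let~$C$ denote constants that depend only on the recurrence. Decompose~$s=\sum_\mu s_\mu$ according to the characteristic roots. Each~$s_\mu$ is obtained from~$s$ by a fixed polynomial in the shift, so~$|s_\mu(t)|\leq C$ for~$t\leq L/2$. If~$|\mu|<1$, it follows that~$s_\mu(t)\to0$ as~$t\to\infty$, uniformly in~$s$ and~$L$.

If~$|\mu|\geq1$, write~$s_\mu(t)=p_\mu(t)\mu^t$, where~$p_\mu$ is a polynomial of bounded degree. Interpolating at evenly spread integers in~$[L/4,L/2]$ gives~$|p_\mu|\leq C|\mu|^{-L/4}$ and~$|p_\mu'|\leq C/L$ on~$[0,L]$. For~$|\mu|>1$, we get~$|s_\mu(t)|\leq C|\mu|^{-L/8}$ when~$t\leq L/8$. For~$|\mu|=1$, we get
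\begin{align}
|s_\mu(t_2)-s_\mu(t_1)|\leq Ct_2/L+C|\mu^{t_2-t_1}-1|.\nonumber
\end{align}
The times at which a rotation of a torus returns to a given neighborhood of its starting point have bounded gaps. The claim follows by choosing first~$t_1$, and then~$H$, large enough.
\end{proof}

\section{Impossibility Analysis}\label{s3}
We test the algorithm on graphs made of blocks joined in a loop. The proof has three steps. First, the agents cannot distinguish a loop from several copies of it joined in a longer loop, and this forces the loop gain to be at most one. Second, this bound controls the denominator of the transfer function near~$\lambda_0$. Third, we find a place where a majority of the data can be inserted without a large change in that denominator, and we show that the estimate barely responds. The main difficulty is that the denominator may vanish at~$\lambda_0$ to an unknown order, with an arbitrarily small leading coefficient.

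\subsection{Necklaces and Transfer Matrices}
All graphs in this section have in- and out-degrees at most two, so views have at most~$s$ agents for some fixed~$s$. We first remove the values of the identifiers, as in~\cite{NSt}. Color each~$s$-element set of positive integers by the following table: for every view with linearly ordered agents, list the coefficients obtained when the smallest elements of the set are assigned in that order. There are finitely many colors by Assumption~\ref{a2}. By Ramsey's theorem, there is an infinite set whose~$s$-element subsets all have the same color. We take all identifiers from this set. The coefficients then depend only on the order of the identifiers in a view.

Let~$h=2r+1$. A \emph{block} is an acyclic digraph with one source, one sink, and more than~$2h$ agents. It begins with an \emph{entry path} and ends with a disjoint \emph{exit path}, each consisting of~$h$ agents with in- and out-degrees at most one. Its agents have curvatures and distinct positive integer \emph{ranks}. The ranks are~$1,\ldots,h$ along the entry path and~$h+1,\ldots,2h$ along the exit path. An \emph{alphabet} is a set of blocks in which all agents on entry and exit paths have the same curvature.

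A \emph{word},~$w$, is a finite sequence of blocks from the alphabet, with a link from each sink to the next source. Adding a link from the last sink to the first source gives the \emph{necklace} of~$w$, which is strongly-connected. Let~$n(w)$ be the number of agents, and let~$\ell(w)$ be the largest number of agents on a path from the first source to the last sink. We write~$w^N$ for~$N$ consecutive copies of~$w$.

Assign identifiers in the order of the ranks, breaking ties arbitrarily. Every view lies within one block, or within an exit path and the next entry path. It therefore contains no ties. Consequently, \emph{the coefficients in a block do not depend on the necklace that contains it}, and all sinks have the same output vector,~$\mb{c}$.

Fix an alphabet. Both theorems below are immediate if the following hypothesis fails, so we assume it throughout.
\begin{enumerate}[label=(B)]
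\item All estimates are bounded on every necklace, for all binary data and hence, by linearity, for all data.
\end{enumerate}

The transform of Eq.~\eqref{alg} is
\begin{align}\label{tr}
\hat{\mb{z}}_i=(\lambda I-M_{ii})^{-1}\Big(\mb{b}_iu_i+\sum_{j\in\mc{N}_i^{\rm in}\setminus\{i\}}M_{ij}\hat{\mb{z}}_j\Big).
\end{align}
If the agent that feeds a word~$w$ has transform~$\hat{\mb{z}}$, then the last sink of~$w$ has transform~$T_w\hat{\mb{z}}+\mb{v}_w(\mb{u})$. Here~$\mb{v}_w(\mb{u})$ is linear in the data on~$w$. The~$d\times d$ matrix~$T_w$ is the sum, over all paths through~$w$, of the products of the factors~$(\lambda I-M_{ii})^{-1}M_{ij}$ along the path. On the necklace of~$w$, the estimate at the last sink has transform
\begin{align}\label{loop}
\hat x=\mb{c}^\top(I-T_w)^{-1}\mb{v}_w(\mb{u}).
\end{align}
Let~$\mc{V}_w$ be the span over~$\mbb{R}(\lambda)$ of all~$\mb{v}_w(\mb{u})$. Then
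\begin{align}\label{comp}
T_{ww'}=T_{w'}T_w,\qquad\mc{V}_{ww'}=T_{w'}\mc{V}_w+\mc{V}_{w'}.
\end{align}

Hypothesis (B) says nothing about modes that are never excited or never observed, so we discard them. The spaces
\begin{align}
\mc{R}=\sum_w\mc{V}_w,\qquad
\mc{U}=\{\mb{z}\in\mc{R}:\mb{c}^\top T_w\mb{z}=0\ \ \forall w\},\nonumber
\end{align}
where the empty word is included, are invariant under every~$T_w$. From now on,~$T_w$,~$\mb{v}_w$,~$\mc{V}_w$, and~$\mb{c}$ denote the induced objects on~$\mc{R}/\mc{U}$ in a fixed basis, and~$d$ denotes its dimension. The estimates at the sinks are unchanged, and Eqs.~\eqref{loop} and~\eqref{comp} remain valid. If~$d=0$, these estimates vanish and both theorems hold with~$u_i=\kappa_i$. We thus let~$d\geq1$.

The new~$T_w$ is the old one multiplied on each side by a fixed rational matrix, and its characteristic polynomial divides the old one. The path expansion and Assumption~\ref{a2} give two properties of non-empty words:
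\begin{enumerate}[label=(T\arabic*)]
\item As~$\lambda\to\infty$, the eigenvalues of~$T_w$ tend to zero. If~$w$ is a path, they are~$O(|\lambda|^{-n(w)})$.
\item There is a non-zero polynomial~$q$, independent of~$w$, such that~$q^{\ell(w)}T_w$ is a polynomial matrix.
\end{enumerate}

Let~$O_w$ be the matrix with rows~$\mb{c}^\top T_{w'}$, where~$w'$ runs over the non-empty prefixes of~$w$, including~$w$ itself. The next lemma provides one word that excites, and one that reveals, every mode that passes through it.

\begin{lem}\label{l_words}
There are non-empty words~$w_R$ and~$w_O$ with~$\im T_{w_R}\subseteq\mc{V}_{w_R}$ and~$\ker O_{w_O}\subseteq\ker T_{w_O}$.
\end{lem}
\begin{proof}
Choose a non-empty~$w$ that minimizes~$\dim(\im T_w+\mc{V}_w)-\dim\mc{V}_w$, and suppose this number is positive. The spaces~$\mc{V}_{w'}$ span the whole space, so~$T_w\mc{V}_{w'}\not\subseteq\mc{V}_w$ for some~$w'$. By Eq.~\eqref{comp},~$\mc{V}_{w'w}$ strictly contains~$\mc{V}_w$, while~$\im T_{w'w}+\mc{V}_{w'w}\subseteq\im T_w+\mc{V}_w$. This contradicts the choice of~$w$.

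Next, choose a non-empty~$w$ that minimizes the dimension of~$\mc{K}=T_w\ker O_w$, and suppose~$\mc{K}\neq\{\mb{0}\}$. Since~$\mc{U}$ was factored out, some~$\mb{c}^\top T_{w'}$ is non-zero on~$\mc{K}$. It vanishes on~$T_w\ker O_{ww'}$, which is therefore a proper subspace of~$\mc{K}$. Thus~$T_{ww'}\ker O_{ww'}$ has smaller dimension than~$\mc{K}$, a contradiction.
\end{proof}

We call a word \emph{admissible} if it has the form~$w_Ow'w_R$, and we call~$w'$ its \emph{middle}. Powers of admissible words are admissible.

\subsection{The Loop Determinant}
\begin{lem}\label{l_gain}
If~$w$ is admissible, then all eigenvalues of~$T_w(\lambda)$ have modulus at most one, at every~$\lambda\in\Omega$ that is not a pole of~$T_w$.
\end{lem}
\begin{proof}
Write~$T=T_w$,~$O=O_{w_O}$, and~$\mb{v}_{w_R}(\mb{u})=V\mb{u}$. By Lemma~\ref{l_words} and Eq.~\eqref{comp}, there are rational matrices~$Y_1,Y_2$ with~$T=VY_1=Y_2O$. On the necklace of~$w^N$, place data on the final~$w_R$ only, and read the estimates at the sinks of the initial~$w_O$. The transfer matrix is~$O(I-T^N)^{-1}V$, which has no pole in~$\Omega$ by (B). Let~$\Omega'$ be~$\Omega$ without the finitely many poles of~$T,Y_1,Y_2$. For every~$N$, the matrix
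\begin{align}\label{holo}
T(I-T^N)^{-1}T=Y_2\,O(I-T^N)^{-1}V\,Y_1
\end{align}
is then holomorphic on~$\Omega'$.

Suppose that the spectral radius of~$T$ exceeds one somewhere in~$\Omega'$. This set is connected, so by (T1) there is a point~$\lambda'\in\Omega'$ at which~$T$ has an eigenvalue~$\mu'$ of modulus one. The function~$\det(\mu'I-T(\lambda))$ vanishes at~$\lambda'$, but not identically, again by (T1). Let~$\mu$ be a root of unity close enough to~$\mu'$. By Hurwitz's theorem,~$\mu$ is an eigenvalue of~$T(\lambda'')$ for some~$\lambda''\in\Omega'$. Choose~$N$ with~$\mu^N=1$. As~$\lambda\to\lambda''$, the matrix~$T$ has an eigenvalue~$\Lambda\to\mu$, so the matrix in Eq.~\eqref{holo} has the unbounded eigenvalue~$\Lambda^2/(1-\Lambda^N)$. This is a contradiction. The bound extends to the remaining points by continuity.
\end{proof}

For admissible~$w$, define the \emph{loop determinant}
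\begin{align}
D_w(\lambda)=\det(I-T_w(\lambda)).\nonumber
\end{align}
By Lemma~\ref{l_gain}, the coefficients of the characteristic polynomial of~$T_w$ are bounded on~$\Omega$. They are therefore holomorphic at~$\lambda_0$, even if~$T_w$ is not. The same holds for~$D_w$, which is not identically zero by (T1). Let~$\gamma_m(w)$ be its~$m$th Taylor coefficient at~$\lambda_0$, and let~$\ord(w)$ be its order of vanishing there.

Let~$\Lambda_1,\ldots,\Lambda_d$ be the roots of the characteristic polynomial at~$\lambda_0$. They lie in the closed unit disc. Let~$m'(w)$ be the number of them that equal one, and put
\begin{align}
\pi_N(w)=\prod_{j:\Lambda_j\neq1}(1-\Lambda_j^N),\qquad0<|\pi_1(w)|\leq2^d.\nonumber
\end{align}

\begin{lem}\label{l_det}
There is a constant~$C$ such that every admissible word~$w$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item for all~$m\geq0$, we have~$|\gamma_m(w)|\leq C(C\ell(w))^m$;
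\item with~$m=\ord(w)$, there are infinitely many~$N$ for which~$\ord(w^N)=m$ and
\begin{align}\label{cover}
|\gamma_m(w^N)|\geq\frac{N^{m'(w)}|\gamma_m(w)|}{2|\pi_1(w)|}.
\end{align}
\end{enumerate}
\end{lem}
\begin{proof}
We have~$|D_w|\leq2^d$ on~$\Omega$, and~$q^{d\ell(w)}D_w$ is a polynomial by (T2). Part (a) follows from Lemma~\ref{l_bern}.

For part (b), write
\begin{align}
D_{w^N}=D_w\det(I+T_w+\cdots+T_w^{N-1}).\nonumber
\end{align}
The last factor is a symmetric polynomial in the eigenvalues of~$T_w$. It is thus holomorphic at~$\lambda_0$, with value~$N^{m'(w)}\pi_N/\pi_1$. It remains to show that~$|\pi_N|\geq1/2$ infinitely often. The factors of~$\pi_N$ with~$|\Lambda_j|<1$ tend to one. The product of the others expands as~$\sum_\omega a_\omega\omega^N$, with distinct~$\omega$ of modulus one and \emph{integer} coefficients~$a_\omega$. These are not all zero, since the product is non-zero at~$N=1$. Its mean square over~$N$ is therefore~$\sum_\omega a_\omega^2\geq1$.
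\end{proof}

\subsection{Averaging over Unbalanced Graphs}
In this subsection, the alphabet consists of all blocks whose curvatures are all one. Fix~$\delta\in(0,1)$ and a power of two,~$P\geq32d^2/\delta$.

A \emph{diamond} of depth~$k$ consists of a complete binary out-tree and a complete binary in-tree, both of depth~$k$, that share their leaves. It has~$3\cdot2^k-2$ agents, but each path through it has only~$2k+1$. Take a diamond with~$P$ leaves, replace each leaf by a path of~$2h$ agents, called a \emph{lane}, and attach entry and exit paths. With a fixed choice of ranks, we call this block the \emph{splitter}.

Suppose that we are given a word~$w$, a splitter in it, and a depth~$k$. For~$\sigma\in\{0,1\}^P$, let~$w_\sigma$ be obtained by inserting a diamond of depth~$k$ into the middle link of each lane~$l$ with~$\sigma_l=1$. The new agents receive unused ranks, fixed in advance for each lane. An insertion in lane~$l$ changes no view outside that lane, and every path through the block uses exactly one lane. Hence~$T_{w_\sigma}$ is \emph{affine} in~$\sigma$.

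Let~$\mc{W}$ be the set of admissible words with a splitter in their middle, and let~$m=\min_{w\in\mc{W}}\ord(w)$. The next lemma finds the place where we insert the majority.

\begin{lem}\label{l_site}
There are a word~$w\in\mc{W}$ with~$\gamma_m(w)\neq0$, a splitter in its middle, and a depth~$k$ with~$3\cdot2^k-2\geq n(w)/\delta$, such that for all~$\sigma$,
\begin{align}\label{site}
w_\sigma\in\mc{W},\qquad|\gamma_m(w_\sigma)|\leq2|\gamma_m(w)|.
\end{align}
\end{lem}
\begin{proof}
Fix~$y\in\mc{W}$ with~$\ord(y)=m$, and take a large~$N$ from Lemma~\ref{l_det}(b). Start with~$w=y^N$, which has at least~$N$ splitters in its middle and satisfies~$|\gamma_m(w)|\geq2^{-d-1}|\gamma_m(y)|$.

Repeat the following step at most~$N-1$ times. Pick an unmodified splitter in the middle of~$w$, and the least~$k$ with~$3\cdot2^k-2\geq n(w)/\delta$. Another splitter remains, so all~$w_\sigma\in\mc{W}$. If Eq.~\eqref{site} holds, stop. Otherwise, replace~$w$ by a word~$w_\sigma$ that violates it.

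Suppose that the process does not stop. Its final word satisfies
\begin{align}
|\gamma_m(w)|\geq2^{N-d-2}|\gamma_m(y)|.\nonumber
\end{align}
Each step multiplies~$n(w)$ by at most~$1+4P/\delta$, so every depth used is~$O(N)$. Each step adds at most~$2k+1$ to~$\ell(w)$, so the final word has~$\ell(w)=O(N^2)$. Lemma~\ref{l_det}(a) gives~$|\gamma_m(w)|=O(N^{2m})$. Neither~$m$ nor the implied constants depend on~$N$, so this is a contradiction for large~$N$.
\end{proof}

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold, in discrete or continuous time, and let~$\eta<1$. There is a strongly-connected digraph with in- and out-degrees at most two, with all~$\kappa_i=1$ and binary data, on which the algorithm errs by~$\eta$.
\end{theorem}
\begin{proof}
Choose~$\delta$ with~$1-2\delta\geq\eta$, and take the words~$w_\sigma$ of Lemma~\ref{l_site}. On the necklace of~$w_\sigma$, give the value one to the agents of the newly inserted diamonds, and zero to all others. The corresponding vector,~$\mb{v}_\sigma$, in Eq.~\eqref{loop} is linear in~$\sigma$. Let~$\hat x_\sigma$ and~$R(\sigma)$ be the transform and the time average of the estimate at the last sink. Then~$R(\mb{0})=0$. We may assume that all~$|R(\sigma)|\leq2$, since~$x^*\in[0,1]$.

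Both~$D_{w_\sigma}$ and
\begin{align}\label{num}
D_{w_\sigma}\hat x_\sigma=\mb{c}^\top\adj(I-T_{w_\sigma})\mb{v}_\sigma
\end{align}
are polynomials in~$\sigma$ of degree at most~$d$, and so are their Laurent coefficients at~$\lambda_0$. Write~$\gamma(\sigma)=\gamma_m(w_\sigma)$. Since~$\ord(w_\sigma)\geq m$, Eq.~\eqref{avg} shows that the coefficient of~$(\lambda-\lambda_0)^{m-1}$ in Eq.~\eqref{num} is
\begin{align}
\beta(\sigma)=\gamma(\sigma)R(\sigma).\nonumber
\end{align}
By Eq.~\eqref{site},~$|\gamma|\leq2|\gamma(\mb{0})|$ and~$|\beta|\leq4|\gamma(\mb{0})|$ on~$\{0,1\}^P$. Moreover,
\begin{align}
\gamma(\mb{0})R(\mb{e}_l)=\beta(\mb{e}_l)-\beta(\mb{0})-R(\mb{e}_l)\big(\gamma(\mb{e}_l)-\gamma(\mb{0})\big).\nonumber
\end{align}
Applying Lemma~\ref{l_cube} to~$\beta$ and~$\gamma$, we obtain
\begin{align}
\sum_{l=1}^P|R(\mb{e}_l)|\leq16d^2+16d^2\leq\delta P.\nonumber
\end{align}
Hence~$|R(\mb{e}_l)|\leq\delta$ for some~$l$. In that instance, at least~$n(w)/\delta$ agents hold one and~$n(w)$ agents hold zero, so~$x^*\geq1-\delta$. The error is at least~$1-2\delta$.
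\end{proof}

The bound cannot be improved, because the algorithm that always answers zero has error at most one on binary data.

\subsection{Optimization over Directed Cycles}
We now work in discrete time and with a different alphabet,~$\{g_0,g_1\}$. Both blocks are paths of~$2h+1$ agents. All curvatures are zero, except at the central agent of~$g_1$. Every necklace is a directed cycle, and~$\ell(w)=n(w)$. Since each link delays a message by one step, Lemma~\ref{l_det}(a) now has a matching lower bound.

\begin{lem}\label{l_delay}
If~$w$ is admissible and~$m=\ord(w)$, then~$m\leq d$. For infinitely many~$N$,
\begin{align}
\ord(w^N)=m,\qquad|\gamma_m(w^N)|\geq\tfrac12\,n(w^N)^m.\nonumber
\end{align}
\end{lem}
\begin{proof}
Write~$n=n(w)$ and~$m'=m'(w)$. For each~$j\geq1$, consider the trace of~$(\lambda^nT_w)^j$. By Lemma~\ref{l_gain} and (T1), it is holomorphic for~$|\lambda|\geq1$ and at infinity, and it is bounded by~$d$ on the unit circle. It is therefore bounded by~$d$ on~$\Omega$. Since this holds for all~$j$, the eigenvalues of~$T_w(\lambda)$ have modulus at most~$|\lambda|^{-n}$.

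Let~$\lambda$ decrease to one along the real axis. Each of the~$m'$ eigenvalues that tend to one contributes a factor of modulus at least~$1-\lambda^{-n}$ to~$D_w$. Thus
\begin{align}
\liminf_{\lambda\downarrow1}\frac{|D_w(\lambda)|}{(\lambda-1)^{m'}}\geq n^{m'}|\pi_1(w)|>0,\nonumber
\end{align}
and~$m\leq m'\leq d$. If~$m=m'$, then~$|\gamma_m(w)|\geq n^m|\pi_1(w)|$, and Eq.~\eqref{cover} gives the claim. If~$m<m'$, Eq.~\eqref{cover} gives it once~$N$ is large.
\end{proof}

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1} and~\ref{a2} hold in discrete time, and let~$\eta<1/2$. There is a directed cycle, with each~$f_i$ equal to~$0$,~$x^2/2$, or~$(x-1)^2/2$ and not all zero, on which the algorithm errs by~$\eta$.
\end{theorem}
\begin{proof}
Choose~$\delta\in(0,1)$ with~$(1-3\delta)/2\geq\eta$. As before, we may assume that all time averages for binary data have modulus at most two.

\emph{Step 1: a fixed recurrence.} Consider words~$w_t=w'g_1^tw''$, where~$w'$ begins with~$w_O$ and~$w''$ ends with~$w_R$. Give the value one to the~$t$ central agents of the displayed run, and zero to all others. Let~$\hat x_t$ and~$R(t)$ be the transform and the time average at the last sink. Put
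\begin{align}
S=\begin{bmatrix}T_{g_1}&\mb{v}\\ \mb{0}^\top&1\end{bmatrix},\nonumber
\end{align}
where~$\mb{v}$ is the value of~$\mb{v}_{g_1}$ for the datum one. The matrix and the vector in Eq.~\eqref{loop} are linear in~$S^t$. Hence~$D_{w_t}$ and~$D_{w_t}\hat x_t$ are polynomials of degree at most~$d$ in the entries of~$S^t$. One of these entries is one, so both are linear combinations of the entries of~$(S^{\otimes d})^t$.

By the Cayley--Hamilton theorem, both satisfy a recurrence in~$t$ of order~$\nu=(d+1)^d$ over~$\mbb{R}(\lambda)$. Multiply it by a power of~$\lambda-1$, so that its coefficients are finite and not all zero at~$\lambda=1$, and evaluate them there. The result is a non-trivial real recurrence that does not depend on~$w'$ or~$w''$. If~$\ord(w_t)\geq m$ for all~$0\leq t\leq L+\nu$, then taking leading coefficients shows that
\begin{align}\label{seqs}
\gamma(t)=\gamma_m(w_t),\qquad\beta(t)=\gamma(t)R(t)
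\end{align}
agree with solutions of this recurrence for~$0\leq t\leq L$.

By Lemma~\ref{l_det}(a), there is a constant~$C_0$ such that~$|\gamma_m(w)|\leq C_0n(w)^m$ for all admissible~$w$ and all~$m\leq d$. Put~$C_1=2^{d+1}C_0$. Take~$t_1$ and~$H$ from Lemma~\ref{l_rec}, with tolerance~$\delta/(4C_1)$.

\emph{Step 2: the choice of the cycle.} Let~$|w|$ count the blocks of~$w$, and let~$|w|_1$ count the copies of~$g_1$. Let~$\mc{W}(\rho)$ consist of the admissible words that contain~$g_1^{t_1}$ in their middle and satisfy~$|w|_1\leq\rho|w|$. This set is non-empty for every~$\rho>0$. The minimum of~$\ord$ over~$\mc{W}(\rho)$ does not decrease as~$\rho\downarrow0$, and it is at most~$d$ by Lemma~\ref{l_delay}. Hence, for some~$\rho_0\in(0,1)$, it equals a constant,~$m$, for all~$\rho\leq2\rho_0$.

Set~$\rho=\rho_0\delta/(4H)$, and take~$y\in\mc{W}(\rho)$ with~$\ord(y)=m$. Let~$w=y^N$, with a large~$N$ from Lemma~\ref{l_delay}, so that~$|\gamma_m(w)|\geq n(w)^m/2$. Select a run~$g_1^{t_1}$ in the middle of one copy of~$y$, and write~$w=w_{t_1}$ as in Step~1. Put~$K=|w|_1$ and~$L=\lfloor\rho_0|w|/2\rfloor$. For large~$N$ and all~$0\leq t\leq L+\nu$,
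\begin{align}
|w_t|_1\leq\rho_0|w|,\qquad|w|/2\leq|w_t|\leq2|w|.\nonumber
\end{align}
The other copies of~$y$ still contain the required run. Thus~$w_t\in\mc{W}(2\rho_0)$ and~$\ord(w_t)\geq m$. The sequences in Eq.~\eqref{seqs} satisfy
\begin{align}
|\gamma(t)|\leq C_1|\gamma(t_1)|,\quad|\beta(t)|\leq2C_1|\gamma(t_1)|,\quad0\leq t\leq L.\nonumber
\end{align}

\emph{Step 3: two instances with nearly the same answer.} Take~$t_2\in[K/\delta,K/\delta+H]$ from Lemma~\ref{l_rec}. Since~$K\leq\rho|w|$, we have~$Ht_2\leq\rho_0|w|/4+H^2\leq L$ for large~$N$. Therefore
\begin{align}
|\gamma(t_2)-\gamma(t_1)|&\leq\tfrac{\delta}{4}|\gamma(t_1)|,\nonumber\\
|\beta(t_2)-\beta(t_1)|&\leq\tfrac{\delta}{2}|\gamma(t_1)|.\nonumber
\end{align}
The identity
\begin{align}
\gamma(t_1)\big(R(t_2)-R(t_1)\big)={}&\beta(t_2)-\beta(t_1)\nonumber\\
&-R(t_2)\big(\gamma(t_2)-\gamma(t_1)\big)\nonumber
\end{align}
now gives~$|R(t_2)-R(t_1)|\leq\delta$. The minimizer of the first instance is~$t_1/K\leq1/N\leq\delta$. That of the second is~$t_2/(K-t_1+t_2)\geq1-\delta$. One of the two errors is at least~$(1-3\delta)/2$.
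\end{proof}

\section{Consequences}\label{s4}
\subsection{D-DPS and Constant Step-Size Methods}
For surplus consensus itself, the failure is explicit. On a cycle with weights~$1/2$, the eigenvalues of Eq.~\eqref{M} solve~$(\lambda-\mu)^2+\epsilon(\lambda-1)=0$, where~$\mu=(1+e^{\mathrm{i}\theta})/2$ and~$\theta$ is a multiple of~$2\pi/n$. One root is~$1+\theta^2/(4\epsilon)+O(\theta^3)$, so every fixed~$\epsilon>0$ is unstable on long cycles. Theorem~\ref{t1} implies that no replacement for Eq.~\eqref{M} removes the problem.

To state this, let~$M=\{M_{ij}\}$ come from any discrete-time local linear algorithm, and let the estimate be the first coordinate of the state. Suppose that~$M$ fixes the state in which all estimates are one and all other coordinates are zero. As in D-DPS, each iteration applies~$M$, subtracts~$\alpha_k$ times a subgradient of~$f_i$ at~$x_i^k$ from the estimate, and projects the estimate on~$\mc{X}$. The step-sizes are non-negative and bounded, with~$\sum_k\alpha_k=\infty$.

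\begin{cor}\label{c1}
For every such method, there is a strongly-connected digraph on which one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item the powers of~$M$ are unbounded;
\item for~$\mc{X}=\mbb{R}$ and some convex Lipschitz functions~$f_i$ whose sum has a unique minimizer, the values~$f(x_i^k)$ are unbounded at some agent.
\end{enumerate}
\end{cor}
\begin{proof}
Apply Theorem~\ref{t1} with~$\mb{b}_i=\mb{c}_i=\mb{e}_1$, and suppose that (a) fails on the resulting graph. Let~$G_k$ be the~$n\times n$ submatrix of~$M^k$ that maps estimates to estimates, and let~$\overline G$ be its time average. Then~$\overline G\mb{1}=\mb{1}$ and~$\overline G\neq\mb{1}\mb{1}^\top/n$. Hence~$\overline G\mb{u}\neq\mb{0}$ for some~$\mb{u}$ with~$\mb{1}^\top\mb{u}=0$.

Choose~$\tau>0$ such that~$\|\overline G\mb{g}\|$ is bounded away from zero on the cube~$\mb{u}+[-\tau,\tau]^n$. Let~$f_i(x)=u_ix+\tau|x|$, so that~$f(x)=n\tau|x|$ and all subgradient vectors,~$\mb{g}^k$, lie in this cube. Starting from zero, we have for~$0<\zeta<1$,
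\begin{align}
(1-\zeta)\sum_k\zeta^k\mb{x}^k=-\zeta\Big((1-\zeta)\sum_k\zeta^kG_k\Big)\sum_k\alpha_k\zeta^k\mb{g}^k.\nonumber
\end{align}
As~$\zeta\uparrow1$, the matrix in parentheses tends to~$\overline G$. The last sum is a point of the cube multiplied by~$\sum_k\alpha_k\zeta^k\to\infty$. Thus~$\mb{x}^k$ is unbounded.
\end{proof}

Theorem~\ref{t2} also reaches the first family of Section~\ref{s1}. On a directed cycle with degree-based weights, the push-sum denominators equal one at all times, and uniform link weights are already balanced. DEXTRA and Push-DIGing therefore reduce to Eq.~\eqref{alg} on the instances of Theorem~\ref{t2}, as does AB/Push-Pull. The same is true after adding momentum, proximal steps, or a fixed number of extra communication rounds. No fixed choice of the parameters makes any of these variants correct on all cycles.

\subsection{Periodic, Random, and Nonlinear Algorithms}
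\begin{cor}\label{c2}
Theorems~\ref{t1} and~\ref{t2} extend as follows.
\begin{enumerate}[label=(\alph*)]
\item Both hold for discrete-time coefficients that are periodic after an initial phase, if the period and the length of that phase do not depend on the graph.
\item Let the agents ignore identifiers. Suppose that the update matrix is i.i.d.\ over time, and that the law of the blocks~$M_{ij}$ of agent~$i$ has a finite mean and is determined by its view. Then both lower bounds hold for~$\limsup_k\mbb{E}|x_i^k-x^*|$.
\item Replace the linear maps in Eq.~\eqref{alg} by differentiable maps that vanish at the origin, chosen from a finite list according to the view. Then, on some graph of each theorem, no sequence~$\eta_k\to0$ satisfies~$\max_i|x_i^k-x^*|\leq\eta_k\|\mb{u}\|$ for all~$k$ and all~$\mb{u}$ near zero.
\end{enumerate}
\end{cor}
\begin{proof}
For (a), keep one copy of the state for each phase, and let the update move the state from each copy to the next. This algorithm is time-invariant and has the same estimates. For (b), the expected states follow a local linear algorithm, and Jensen's inequality applies. For (c), the derivative with respect to~$\mb{u}$ at zero follows a local linear algorithm by the chain rule. It would inherit the stated bound, contradicting the theorems.
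\end{proof}

Part (c) explains a feature of push-sum and weight-balancing: their weights evolve even when all agents agree from the start. A differentiable time-invariant algorithm that is at rest in this situation cannot have an error bound of the above form on all digraphs.

\subsection{Scope}
Averaging becomes possible under each of several relaxations. Given an upper bound on~$n$, only finitely many graphs remain, so one~$\epsilon$ serves them all,~\cite{CI}. On balanced digraphs of bounded degree, a fixed small step along the Laplacian suffices. On arbitrary digraphs, the ratio of two local linear algorithms, one of them run on the data~$\mb{1}$, suffices,~\cite{KDG}.

Our theorems do not cover communication gains that vanish with time, adaptive step-sizes, or networks with a guaranteed unique leader. In particular, the identifiers are not promised to be~$1,\ldots,n$. Theorem~\ref{t2} uses agents with zero curvature, so it does not address problems in which all~$f_i$ share a known positive strong-convexity constant. Finally, the proofs give no explicit bound on the size of the graph on which a given algorithm fails.

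\section{Conclusions}\label{s5}
We have shown that the network-dependent gain of D-DPS reflects a limitation of all local linear time-invariant algorithms over directed graphs. None of them averages with a non-trivial worst-case accuracy on all strongly-connected digraphs, and none minimizes all sums of smooth convex functions on all directed cycles. Both tasks have such solutions over undirected graphs. It remains open whether a unique leader changes these conclusions, and which restricted classes of digraphs admit a single local linear averaging algorithm.

\end{document}
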